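# Markov stopping games with two discount rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stopping game, one player pays the other $\psi(X)$ or $\phi(X)$, according to who stops first. We ask what remains of the zero-sum theory when the players discount this payment at different rates. If $0\le\psi\le\phi$, then for every pair of positive rates there are two hitting times that form a Nash equilibrium from all starting points. We prove this for conservative Hunt processes and continuous payoffs, under the usual integrability and decay conditions. On a finite state space $E$, we compute an extremal equilibrium by solving $O(|E|^2)$ linear systems. Nonnegativity is essential: for signed payoffs and any two distinct rational rates, deciding whether such an equilibrium exists is NP-complete.

## 1 Introduction

Let $X$ be a Markov process on a state space $E$, and let $0\le\psi\le\phi$ be two functions on $E$. A sup-player chooses a stopping time $\tau$ and an inf-player chooses a stopping time $\gamma$. Discounted at a rate $r>0$, the payment from the inf-player to the sup-player is worth
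$$R^r_x(\tau,\gamma):=\mathbb E_x\big[e^{-r\tau}\psi(X_\tau)\mathbf 1_{\tau\le\gamma}+e^{-r\gamma}\phi(X_\gamma)\mathbf 1_{\tau>\gamma}\big],$$
where discounted quantities vanish at time $+\infty$. We fix two rates $\alpha,\beta>0$. The sup-player maximizes $R^\alpha_x$ and the inf-player minimizes $R^\beta_x$. An example is a game option [12] whose holder and issuer have different funding costs.

A pair $(\tau^*,\gamma^*)$ is a *Nash equilibrium (NE) at $x$* if
$$\forall \tau,\gamma,\qquad R^\alpha_x(\tau,\gamma^*)\le R^\alpha_x(\tau^*,\gamma^*)\quad\text{and}\quad R^\beta_x(\tau^*,\gamma^*)\le R^\beta_x(\tau^*,\gamma).$$
Write $h(A):=\inf\{t\ge0:X_t\in A\}$. A pair of sets $(D,S)$ is a *Markov equilibrium* if $(h(D),h(S))$ is a NE at every $x\in E$. The players do not randomize, and deviations to all stopping times are allowed.

When $\alpha=\beta$, the game is zero-sum. Ekström & Peskir [9] proved that it has a Markov equilibrium. On a finite state space, Le [13] computes one by extending the forward algorithm of Irle [11] and Miclo & Villeneuve [14]. Le's algorithm keeps its iterates between $\psi$ and $\phi$, and it uses a single function to evaluate the decisions of both players. This suggests the question studied here: *do the equilibrium and the algorithm survive when $\alpha\ne\beta$?*

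The game is then a nonzero-sum war of attrition, and such games need not have a Markov equilibrium; see the example of Décamps, Gensbittel & Mariotti [8]. The general existence results give something weaker. Hamadène & Zhang [10] construct a NE for a fixed starting point, with strategies that are not Markovian. Equilibria in *randomized* Markov strategies exist for one-dimensional diffusions, by [8] and Christensen & Schultz [5], and for countable chains in discrete time, by Christensen, Lindensjö & Neumann [4]. The paper [5] allows different rates.

Equilibria in hitting times have been obtained under additional assumptions. De Angelis, Ferrari & Moriarty [7] impose geometric conditions in dimension one. Cattiaux & Lepeltier [3] require that the discounted reward of a player whose opponent stops be a supermartingale. For our inf-player, this would make $e^{-\beta t}\psi(X_t)$ a submartingale. That forces $\psi=0$ under the usual conditions
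$$\forall x\in E,\qquad \mathbb E_x\Big[\sup_{t\ge0}e^{-(\alpha\wedge\beta)t}\phi(X_t)\Big]<\infty,\qquad \lim_{t\to\infty}e^{-(\alpha\wedge\beta)t}\phi(X_t)=0\quad\mathbb P_x\text{-a.s.}\tag{1.1}$$

Our main result is Theorem 4.1: **for a conservative Hunt process and continuous payoffs $0\le\psi\le\phi$ satisfying (1.1), a Markov equilibrium exists for all $\alpha,\beta>0$.** As far as we know, this is new even for finite chains and for one-dimensional diffusions. The zero-sum property is replaced by the inequality
$$r\ge r'\quad\Longrightarrow\quad R^r_x(\tau,\gamma)\le R^{r'}_x(\tau,\gamma),\tag{1.2}$$
which holds because payments are nonnegative.

Here is an outline of the algorithms for finite $E$. Inequality (1.2) is used differently in the two cases.

- If $\alpha\ge\beta$, we run Le's algorithm with two functions $U_k$ and $W_k$, one for each player. They satisfy $\psi\le U_k\le W_k\le\phi$, and one stopping set grows while the other shrinks. The output is the Markov equilibrium that is best for the sup-player and worst for the inf-player.
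- If $\alpha\le\beta$, both players start by never stopping and repeatedly play best responses. Now *both* stopping sets grow. From every starting point, both players weakly prefer the output to every other NE, Markovian or not.

Each algorithm solves at most $2(|E|+1)^2$ linear systems. If payoffs may change sign, (1.2) fails and so does existence, for every pair $\alpha\neq\beta$. For rational rates, deciding existence is then NP-complete.

Section 2 collects the tools for finite chains. Section 3 gives the algorithms, identifies the equilibria they select and treats signed payoffs. Section 4 proves the main theorem, and Section 5 contains examples.

## 2 Settings and frequently used results

In Sections 2 and 3, $E$ is finite and $X$ is a continuous-time Markov chain with generator $\mathcal Q=(Q(x,y))$. Put
$$\mathcal L_rf:=\mathcal Q[f]-rf,\qquad K:=\{\phi=\psi\}.$$
For stopping times $\sigma\le\sigma'$, Dynkin's formula reads, on $\{\sigma<\infty\}$,
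$$\mathbb E_x\big[e^{-r(\sigma'-\sigma)}f(X_{\sigma'})\mid\mathcal F_\sigma\big]=f(X_\sigma)+\mathbb E_x\Big[\int_\sigma^{\sigma'}e^{-r(s-\sigma)}\mathcal L_rf(X_s)\,ds\;\Big|\;\mathcal F_\sigma\Big].\tag{2.1}$$
We write $R^r(D,S)$ for the function $x\mapsto R^r_x(h(D),h(S))$. It is the unique solution of the linear system
$$f=\psi\text{ on }D,\qquad f=\phi\text{ on }S\setminus D,\qquad \mathcal L_rf=0\text{ outside }D\cup S;$$
see [13, Lemma 2.2].

**Lemma 2.1.** *Let $f,g\in\mathbb R^E$.*

*(i) If $f\le g$ on a set $A$ and $\mathcal L_rf\ge\mathcal L_rg$ outside $A$, then $f\le g$.*

*(ii) If $f\le g$, $f(x)=g(x)\ge0$ and $r\ge r'$, then $\mathcal L_rf(x)\le\mathcal L_{r'}g(x)$.*

*Proof.* For (i), apply (2.1) to $g-f$ between $0$ and $h(A)$. For (ii), observe that
$$\mathcal L_{r'}g(x)-\mathcal L_rf(x)=\sum_{y\ne x}Q(x,y)(g-f)(y)+(r-r')f(x)\ge0.\qquad\square$$

The next verification result is standard. It does not use the sign of the payoffs.

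**Lemma 2.2.** *Let $U=R^\alpha(D,S)$ and $W=R^\beta(D,S)$. Then $(D,S)$ is a Markov equilibrium if and only if*
$$D\cap S\subset K,\qquad U\ge\psi,\qquad W\le\phi,\qquad \mathcal L_\alpha U\le0\text{ on }D\setminus S,\qquad \mathcal L_\beta W\ge0\text{ on }S\setminus D.$$

*Proof.* Under these conditions, $U=\phi$ on $S$ and $\mathcal L_\alpha U\le0$ outside $S$. By (2.1), for every $\tau$,
$$R^\alpha_x(\tau,h(S))\le\mathbb E_x\big[e^{-\alpha(\tau\wedge h(S))}U(X_{\tau\wedge h(S)})\big]\le U(x).$$
Likewise $R^\beta_x(h(D),\gamma)\ge W(x)$ for every $\gamma$.

Conversely, the deviations $\tau=\infty$, $\tau=0$ and $\gamma=0$ give the first three conditions. From $x\in D\setminus S$, the sup-player may wait for the first jump and then use $h(D)$. This yields $U(x)+\mathcal L_\alpha U(x)/(\alpha-Q(x,x))$, which gives the fourth condition. The fifth is obtained in the same way. $\square$

## 3 The algorithms

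### 3.1 Forward algorithm for best responses

For $D,S\subset E$, define
$$U^S(x):=\sup_\tau R^\alpha_x(\tau,h(S)),\qquad \mathcal D(S):=\{\mathcal L_\alpha U^S<0\}\setminus S,$$
$$W^D(x):=\inf_\gamma R^\beta_x(h(D),\gamma),\qquad \mathcal S(D):=\{\mathcal L_\beta W^D>0\}\setminus D.$$
The strict inequalities mean that an indifferent player continues. The following lemma is the forward algorithm of [11, 13, 14], in the form we need.

**Lemma 3.1.** *(i) $U^S$ is the smallest $f$ such that $f\ge\psi$, $f\ge\phi$ on $S$ and $\mathcal L_\alpha f\le0$ outside $S$. Moreover $U^S=R^\alpha(\mathcal D(S),S)$.*

*(ii) $W^D$ is the largest $f$ such that $f\le\phi$, $f\le\psi$ on $D$ and $\mathcal L_\beta f\ge0$ outside $D$. Moreover $W^D=R^\beta(D,\mathcal S(D))$.*

*Each of these functions can be computed by solving at most $|E|+1$ linear systems.*

*Proof.* By (2.1), every $f$ as in (i) dominates $U^S$. Set
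$$A_1=E\setminus S,\qquad f_j=R^\alpha(A_j,S),\qquad A_{j+1}=A_j\cap\{\mathcal L_\alpha f_j\le0\}.$$
We have $f_j=f_{j+1}$ on $A_{j+1}\cup S$, and $\mathcal L_\alpha f_j\ge0=\mathcal L_\alpha f_{j+1}$ elsewhere. Hence $f_{j+1}\ge f_j\ge f_1\ge\psi$ by Lemma 2.1(i).

For some $j\le|E|+1$ we have $A_{j+1}=A_j$. Then $f_j$ has the three properties in (i), so $f_j\ge U^S$. The set $A=\{\mathcal L_\alpha f_j<0\}\setminus S$ is contained in $A_j$, so $f_j=R^\alpha(A,S)\le U^S$. This proves (i). For (ii), exchange the players and reverse the inequalities. $\square$

### 3.2 First case: $\alpha\ge\beta$

Let $V_0(x):=\sup_\tau\mathbb E_x[e^{-\beta\tau}\psi(X_\tau)]$. This is the problem of the sup-player, evaluated at the rate of the *inf-player*. Set $S_1:=\{V_0\ge\phi\}$, which contains $K$. For $k\ge1$, set
$$U_k:=U^{S_k},\qquad D_k:=\mathcal D(S_k),\qquad W_k:=R^\beta(D_k,S_k),\qquad S_{k+1}:=\big(S_k\cap\{\mathcal L_\beta W_k\ge0\}\big)\cup K.$$
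The sets $S_k$ decrease, so $S_{N+1}=S_N$ for some $N\le|E|+1$. When $\alpha=\beta$, the functions $U_k=W_k$ are the iterates of [13] started from $\{V_0\ge\phi\}$.

**Theorem 3.2.** *Assume $\alpha\ge\beta$. The functions $U_k$ and $W_k$ decrease, the sets $D_k$ increase, and*
$$\psi\le U_k\le W_k\le\phi.$$
*The pair $(D_N\cup K,S_N)$ is a Markov equilibrium with payoffs $(U_N,W_N)$.*

*Proof.* Lemma 3.1 and (1.2) give $\psi\le U_k=R^\alpha(D_k,S_k)\le W_k$. Both $U_k$ and $W_k$ equal $\phi$ on $S_k$. By Lemma 2.1(ii),
$$\mathcal L_\alpha U_k\le\mathcal L_\beta W_k<0\qquad\text{on }S_k\setminus S_{k+1}.\tag{3.1}$$
Therefore $\mathcal L_\alpha U_k\le0$ outside $S_{k+1}$, and Lemma 3.1 gives $U_{k+1}\le U_k$.

Let $x\in D_k$. Then $x\notin S_{k+1}$ and $U_{k+1}(x)=U_k(x)=\psi(x)$. By Lemma 2.1(ii), $\mathcal L_\alpha U_{k+1}(x)\le\mathcal L_\alpha U_k(x)<0$. Thus $D_k\subset D_{k+1}$.

On $D_{k+1}\cup S_{k+1}$ we have $W_{k+1}\le W_k$. Outside this set, the inclusion just proved and (3.1) give $\mathcal L_\beta W_k\le0=\mathcal L_\beta W_{k+1}$. Hence $W_{k+1}\le W_k$ everywhere.

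Next, $\mathcal L_\beta V_0\le0$, and $W_1\le V_0$ on $D_1\cup S_1$. So $W_1\le V_0<\phi$ outside $S_1$, and consequently $W_k\le W_1\le\phi$.

Finally, adding $K\subset S_N$ to $D_N$ does not change the payoffs. Since $S_{N+1}=S_N$, we have $\mathcal L_\beta W_N\ge0$ on $S_N\setminus K$. All conditions of Lemma 2.2 hold. $\square$

### 3.3 Second case: $\alpha\le\beta$

Inequality (3.1) is no longer available. Instead, (1.2) gives
$$\forall D,S\subset E,\qquad W^D\le R^\beta(D,S)\le R^\alpha(D,S)\le U^S.\tag{3.2}$$
Set $D_0=S_0=\emptyset$ and, for $k\ge0$,
$$U_k:=U^{S_k},\qquad W_k:=W^{D_k},\qquad D_{k+1}:=\mathcal D(S_k),\qquad S_{k+1}:=\mathcal S(D_k).$$
Monotone sequences of best responses are a classical device; see [10], and Milgrom & Roberts [15] for games with strategic complementarities. Here the monotonicity comes from (3.2).

**Theorem 3.3.** *Assume $\alpha\le\beta$. The sets $D_k$ and $S_k$ are disjoint, and both increase. There is $N\le|E|$ with $(D_{N+1},S_{N+1})=(D_N,S_N)$, and this pair is a Markov equilibrium with payoffs $(U_N,W_N)$.*

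*Proof.* Suppose that $x\in D_{k+1}\cap S_{k+1}$. Then $U_k(x)=\psi(x)\le\phi(x)=W_k(x)$, so equality holds by (3.2). Lemma 2.1(ii) gives $0<\mathcal L_\beta W_k(x)\le\mathcal L_\alpha U_k(x)<0$, which is absurd.

Assume that $D_k\subset D_{k+1}$ and $S_k\subset S_{k+1}$, as is the case for $k=0$. By (3.2), $U_k\ge W_k=\phi$ on $S_{k+1}$. Also $\mathcal L_\alpha U_k\le0$ outside $S_{k+1}$. Lemma 3.1 gives $U_{k+1}\le U_k$.

If $x\in D_{k+1}$, then $x\notin S_{k+1}$ and $U_{k+1}(x)=U_k(x)=\psi(x)$. Hence $\mathcal L_\alpha U_{k+1}(x)\le\mathcal L_\alpha U_k(x)<0$, and $x\in D_{k+2}$. Symmetrically, $W_k\le U_k=\psi$ on $D_{k+1}$, which gives $W_{k+1}\ge W_k$ and then $S_{k+1}\subset S_{k+2}$.

The sets therefore become stationary at some $N\le|E|$. By Lemma 3.1, $h(D_N)$ and $h(S_N)$ are best responses to each other. $\square$

### 3.4 Auxiliary results and discussions

#### 3.4.1 On the equilibrium selected by each algorithm

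Different equilibria can have different payoffs when $\alpha\neq\beta$ (see Section 5). Both algorithms find an extremal one.

**Theorem 3.4.** *Assume $\alpha\ge\beta$, and use the notation of Subsection 3.2. The payoffs $(U,W)$ of any Markov equilibrium $(D,S)$ satisfy $U\le U_N$ and $W\le W_N$.*

*Proof.* By Lemma 2.2 and (1.2), $\psi\le U\le W\le\phi$, and $W=\phi$ on $S$. The deviation $\gamma=\infty$ shows that $W\le V_0$. Hence $S\subset S_1$.

Suppose that $S\subset S_k$. Then $U\le U_k$ on $D\cup S_k$, and $\mathcal L_\alpha U=0\ge\mathcal L_\alpha U_k$ elsewhere. So $U\le U_k$.

At $x\in D_k$, both functions equal $\psi(x)$, and Lemma 2.1(ii) gives $\mathcal L_\alpha U(x)<0$. Since $x\notin S$, this forces $x\in D$. Consequently $\mathcal L_\beta W=\mathcal L_\beta W_k=0$ outside $D\cup S_k$. As $W\le W_k$ on that set, $W\le W_k$ everywhere.

On $S\setminus K$, Lemmas 2.1(ii) and 2.2 now give $\mathcal L_\beta W_k\ge\mathcal L_\beta W\ge0$. Thus $S\subset S_{k+1}$, and we conclude by induction. $\square$

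**Theorem 3.5.** *Assume $\alpha\le\beta$, and use the notation of Subsection 3.3. Let $(\tau,\gamma)$ be any NE at a point $x$. Then*
$$\tau\wedge\gamma\le h(D_N\cup S_N)\quad\mathbb P_x\text{-a.s.},\qquad R^\alpha_x(\tau,\gamma)\le U_N(x),\qquad R^\beta_x(\tau,\gamma)\ge W_N(x).$$

*Proof.* Let $\eta=\tau\wedge\gamma$, and let $Z$ be the undiscounted payment made at time $\eta$. We first show that, for every $k$,
$$W_k(X_\eta)\le Z\le U_k(X_\eta)\qquad\text{a.s. on }\{\eta<\infty\}.\tag{3.3}$$
The upper bound can fail only on $B=\{\gamma<\tau,\ \phi(X_\gamma)>U_k(X_\gamma)\}\in\mathcal F_\gamma$. On $B$, let the inf-player postpone stopping until the next visit to $S_k$. The new terminal time $\eta'$ and payment $Z'$ satisfy $0\le Z'\le U_k(X_{\eta'})$ on $B$. By (2.1), on $B$,
$$\mathbb E_x\big[e^{-\beta(\eta'-\gamma)}Z'\mid\mathcal F_\gamma\big]\le\mathbb E_x\big[e^{-\alpha(\eta'-\gamma)}U_k(X_{\eta'})\mid\mathcal F_\gamma\big]\le U_k(X_\gamma)<\phi(X_\gamma).$$
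This deviation is profitable unless $\mathbb P_x(B)=0$.

The lower bound can fail only where $\tau\le\gamma$ and $\psi(X_\tau)<W_k(X_\tau)$. On that event, let the sup-player postpone stopping until the next visit to $D_k$. Then $Z'\ge W_k(X_{\eta'})\ge0$. The same computation gives a conditional gain of at least $W_k(X_\tau)>\psi(X_\tau)$. So this event is null too, and (3.3) holds.

We now prove by induction that $\eta\le h(D_k\cup S_k)$. The case $k=0$ is trivial. Assume it for $k$, and let $\rho=h(D_{k+1})$. On $\{\rho<\eta\}$, (3.3) and (2.1) give
$$\mathbb E_x\big[e^{-\alpha(\eta-\rho)}Z\mid\mathcal F_\rho\big]\le U_k(X_\rho)+\mathbb E_x\Big[\int_\rho^\eta e^{-\alpha(s-\rho)}\mathcal L_\alpha U_k(X_s)\,ds\;\Big|\;\mathcal F_\rho\Big]<\psi(X_\rho).$$
Indeed, $U_k(X_\rho)=\psi(X_\rho)$, the integrand is nonpositive before $h(S_k)$, and it is negative until the first jump after $\rho$. The sup-player would gain by stopping at $\rho$ on this event, so $\eta\le\rho$ a.s. The same argument with $W_k$ gives $\eta\le h(S_{k+1})$.

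The bounds on the payoffs follow from (3.3) with $k=N$, and from (2.1) between $0$ and $\eta$. $\square$

#### 3.4.2 On the assumption $\psi\ge0$

In the zero-sum game, the sign of the payoffs plays no role in existence [9]. With two rates, it does.

**Theorem 3.6.** *Fix positive rates $\alpha\ne\beta$, and allow arbitrary real payoffs $\psi\le\phi$. Some games on finite chains then have no Markov equilibrium. If $\alpha$ and $\beta$ are rational, deciding whether a game with rational data $(\mathcal Q,\psi,\phi)$ has one is NP-complete.*

*Proof.* Membership in NP follows from Lemma 2.2.

A *kernel* of a directed graph is a set $I$ of vertices such that a vertex lies in $I$ if and only if none of its out-neighbours does. A directed triangle has no kernel, and deciding whether a kernel exists is NP-complete (Chvátal [6]). Given a directed graph, we build a game that has a Markov equilibrium exactly when the graph has a kernel. For rational rates, the construction takes polynomial time.

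*Construction.* For each vertex $i$, create two states, called gates. The gate $x_i$ is owned by the sup-player and the gate $y_i$ by the inf-player. The successors of $x_i$ are the gates $y_j$ with $j$ an out-neighbour of $i$. The only successor of $y_i$ is $x_i$.

A gate $z$ with $d_z$ successors jumps at rate $1$ to each of them. It also jumps at rate $1$ to an absorbing state with $\psi=\phi=c_z$, and at rate $1$ to a waiting state of its own. That waiting state jumps at rate $1$ to an absorbing state with $\psi=\phi=c_z'$.

Since $\alpha\ne\beta$, we can choose $c_z,c_z'$ so that
$$p_z^r:=c_z+\frac{c_z'}{1+r}=\begin{cases}-1/2&\text{if $r$ is the rate of the owner of $z$,}\\ 2d_z+2+r&\text{if $r$ is the rate of the other player.}\end{cases}$$
Let $M$ exceed all $|c_z|$ and $|c'_z|$. Set $(\psi,\phi)=(0,M)$ at each $x_i$, $(-M,0)$ at each $y_i$, and $(-M,M)$ at the waiting states.

*Reduction to the owners' decisions.* Consider a Markov equilibrium with payoffs $U,W$. Both take values in $[-M,M]$.

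At an absorbing state with $\psi=\phi=c$, we have $U=W=c$. Indeed, if nobody stops there, then $U=W=0$, and Lemma 2.2 forces $c=0$.

The sup-player does not stop at a state with $\psi=-M$. Such a state would lie in $D\setminus S$ and minimize $U$, so it would satisfy $\mathcal L_\alpha U\ge\alpha M>0$. Likewise, the inf-player does not stop where $\phi=M$.

We may thus restrict attention to pairs $(D,S)$ in which both players stop at absorbing states, nobody stops at waiting states, and only its owner may stop at a gate.

*Analysis of such a pair.* Let $r\in\{\alpha,\beta\}$ and $f=R^r(D,S)$. For a gate $z$, put $s^r(z):=p^r_z+\sum_{z'}f(z')$, where the sum is over the successors of $z$. Then
$$\begin{cases}f(z)=0\ \text{ and }\ \mathcal L_rf(z)=s^r(z)&\text{if $z$ is stopped,}\\ (d_z+2+r)f(z)=s^r(z)&\text{otherwise.}\end{cases}$$
If the minimum $m$ of $f$ over the gates is negative, it is attained at an unstopped gate, and $(2+r)m\ge-1/2$. So $m\ge-1/4$ in all cases. It follows that $f(z)\ge1$ whenever $z$ is unstopped and $r$ is not the rate of its owner.

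Now let $r$ be the rate of the owner of $z$. The successors of $z$ belong to the other player. Hence $s^r(z)=-1/2$ if they are all stopped, and $s^r(z)\ge1/2$ otherwise. By Lemma 2.2, the pair is an equilibrium exactly when, for every $i$:

- $x_i$ is stopped if and only if all its successors are stopped;
- $y_i$ is stopped if and only if $x_i$ is not.

These conditions determine $S$ from $D$, and they say that $\{i:x_i\in D\}$ is a kernel. $\square$

#### 3.4.3 Computational aspects

Let $n=|E|$. The first algorithm uses at most $n+1$ linear systems for $V_0$, and at most $n+2$ in each of at most $n+1$ iterations. The second uses at most $2(n+1)$ in each of at most $n+1$ iterations. Both therefore solve at most $2(n+1)^2$ systems. This is the same order as the bound of [13] for a single rate.

## 4 General Markov processes

In this section, $E$ is a locally compact space with a countable base, and $X$ is a conservative Hunt process with its augmented filtration. Thus $X$ is strong Markov, right-continuous and quasi-left-continuous, and has infinite lifetime.

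**Theorem 4.1.** *Let $\alpha,\beta>0$, and let $0\le\psi\le\phi$ be continuous functions satisfying (1.1). Then there is a Markov equilibrium $(D,S)$ with $D$ and $S$ nearly Borel.*

The iterations no longer terminate, and the generator cannot be applied to the iterates. We replace the generator tests by auxiliary zero-sum games and then pass to the limit. The limit needs care, because the payment is discontinuous when the players stop simultaneously.

### 4.1 Preliminary results

Throughout, $r\in\{\alpha,\beta\}$. Write $(G_q)_{q>0}$ for the resolvent, and
$$P^r_\sigma f(x):=\mathbb E_x[e^{-r\sigma}f(X_\sigma)],\qquad \|f\|_x:=\sup_\sigma P^r_\sigma|f|(x),$$
where the supremum is over stopping times. We use the following facts from [2, Chapters I and II].

- If $A$ is nearly Borel, then $h(A)$ and $T_A:=\inf\{t>0:X_t\in A\}$ are stopping times.
- If $u\ge0$ is universally measurable, then $G_ru$ and $P^r_{T_A}G_ru$ are $r$-excessive.
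- Every $r$-excessive function is nearly Borel and a.s. right-continuous along paths.

Since $h(A)\circ\theta_{h(A)}=0$, the strong Markov property gives
$$\mathbb P_y(h(A)=0)=1\quad\text{for }y=X_{h(A)},\quad\text{a.s. on }\{h(A)<\infty\}.\tag{4.1}$$
For nearly Borel $f$, the optional section theorem gives
$$\varepsilon\,\mathbb P_x\Big(\sup_te^{-rt}|f(X_t)|>\varepsilon\Big)\le\|f\|_x.\tag{4.2}$$

We say that $(\tau,\gamma)$ has *harmless ties* if $\psi(X_\tau)=\phi(X_\tau)$ a.s. on $\{\tau=\gamma<\infty\}$. Let $\overline R{}^r$ be defined like $R^r$, except that $\phi$ is paid on ties.

**Lemma 4.2.** *Let $(\tau_k)$ and $(\gamma_k)$ be monotone sequences of stopping times, with limits $\tau^*$ and $\gamma^*$.*

*(i) If $(\tau^*,\gamma^*)$ has harmless ties, then $R^r_x(\tau_k,\gamma_k)$ and $\overline R{}^r_x(\tau_k,\gamma_k)$ both converge to $R^r_x(\tau^*,\gamma^*)$.*

*(ii) In all cases,*
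$$\sup_\tau R^r_x(\tau,\gamma^*)\le\liminf_k\,\sup_\tau R^r_x(\tau,\gamma_k),\qquad \inf_\gamma R^r_x(\tau^*,\gamma)\ge\limsup_k\,\inf_\gamma R^r_x(\tau_k,\gamma).$$

*Proof.* By right-continuity or quasi-left-continuity, $X_{\tau_k}\to X_{\tau^*}$ a.s. on $\{\tau^*<\infty\}$, and likewise for $\gamma_k$. So (i) follows from (1.1) and dominated convergence.

Given $\tau$, let $\tau'=\tau$ on $\{\tau<\gamma^*\}$ and $\tau'=\infty$ elsewhere. The pair $(\tau',\gamma^*)$ has no finite ties. Hence
$$R^r_x(\tau,\gamma^*)\le R^r_x(\tau',\gamma^*)=\lim_kR^r_x(\tau',\gamma_k).$$
For the second inequality, replace $\gamma$ by $\infty$ on $\{\gamma\ge\tau^*\}$ and argue in the same way. $\square$

The next lemma rests on the familiar link between quasi-left-continuity and the stopping-time condition of Aldous [1].

**Lemma 4.3.** *For $f\in\{\psi,\phi\}$, let $f_n:=nG_{r+n}(f\wedge n)$. Then $\|f_n-f\|_x\to0$ for every $x$.*

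*Proof.* Put $Y_t=e^{-rt}f(X_t)$ and $\omega(u)=\sup_\sigma\mathbb E_x|Y_{\sigma+u}-Y_\sigma|$, a bounded function of $u$. The strong Markov property gives
$$\|f_n-f\|_x\le\mathbb E_x\Big[\sup_te^{-rt}(f-n)^+(X_t)\Big]+\int_0^\infty e^{-s}\omega(s/n)\,ds.$$
The first term tends to $0$ by (1.1). It remains to show that $\omega(0+)=0$.

Fix $\varepsilon>0$. The process $Y$ is càdlàg and tends to $0$. So it has finitely many jumps of size greater than $\varepsilon$, at successive times $T_1,T_2,\dots$ These times are totally inaccessible, so $\mathbf 1_{t\ge T_j}$ has a continuous integrable compensator $A^j$. For any $\sigma$ and $J$, the probability that $(\sigma,\sigma+u]$ contains some $T_j$ is at most
$$\mathbb P_x(T_{J+1}<\infty)+\sum_{j\le J}\mathbb E_x\Big[\sup_t\,(A^j_{t+u}-A^j_t)\Big].$$
This probability therefore tends to $0$ with $u$, uniformly in $\sigma$.

The supremum of $|Y_{t+u}-Y_t|$ over the intervals $(t,t+u]$ containing no $T_j$ has upper limit at most $2\varepsilon$ as $u\to0$. Since $\sup_tY_t$ is integrable, $\limsup_{u\to0}\omega(u)\le2\varepsilon$. $\square$

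We now construct the value of a zero-sum game with obstacles $\ell$ and $m$, terminated with payment $g$ on reaching a set $F$. The method is penalization, as in Stettner [16]. We give the details because $F$ has no regularity.

**Proposition 4.4.** *Let $F$ be nearly Borel and $h=h(F)$. Let $\ell\in\{\psi,-\infty\}$, $g\in\{\psi,\phi\}$ and $m\in\{\phi,+\infty\}$. There is a finite nearly Borel function $v=v[r,F;\ell,g,m]$, with $\ell\le v\le m$, that has the following properties under every $\mathbb P_x$.*

*(a) $v(x)=g(x)$ if $\mathbb P_x(h=0)=1$. In particular, $v=g$ on $F$, and $v(X_h)=g(X_h)$ a.s. on $\{h<\infty\}$.*

*(b) The path $t\mapsto v(X_t)$ is a.s. right-continuous on $[0,h)$. If $x\notin F$, it is also a.s. right-continuous at $0$.*

*(c) If stopping times $\sigma_i\le\sigma_i'\le\sigma_i+h\circ\theta_{\sigma_i}$ are such that $\sigma_i$ and $\sigma_i'$ have the same a.s. limit in $[0,\infty]$, then $P^r_{\sigma_i}v(x)-P^r_{\sigma_i'}v(x)\to0$.*

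*(d) If $\sigma\le h\wedge h(\{v=\ell\})$, then $v(x)\le P^r_\sigma v(x)$. If $\sigma\le h\wedge h(\{v=m\})$, then $v(x)\ge P^r_\sigma v(x)$.*

*Proof.* Let $\ell_n\le g_n\le m_n$ be the approximations of Lemma 4.3, with infinite obstacles left unchanged. By the resolvent equation, $\psi_n$ and $\phi_n$ have the form $G_ru$ with $u$ bounded. Put
$$G^F_qf(x):=\mathbb E_x\int_0^he^{-qt}f(X_t)\,dt,\qquad \Pi_nf:=\ell_n\vee(f\wedge m_n).$$

*Step 1: penalized functions.* For $\lambda>0$, the contraction principle gives a bounded universally measurable solution of
$$w=P_h^{r+\lambda}g_n+\lambda G^F_{r+\lambda}\Pi_nw.$$
If $\ell_n=G_ru$, then $\ell_n=P_h^{r+\lambda}\ell_n+G^F_{r+\lambda}(u+\lambda\ell_n)$, and so $w\ge\ell_n-\sup|u|/\lambda$. A similar bound holds for $m_n$. Choose $\lambda$ so large that the solution, denoted $w_n$, satisfies
$$\ell_n-1/n\le w_n\le m_n+1/n.$$

Put $k_n=\lambda(\Pi_nw_n-w_n)$. Then $k_n\le0$ on $\{w_n\ge\ell_n\}$, and $k_n\ge0$ on $\{w_n\le m_n\}$. The resolvent equation for the process killed at $h$ gives $w_n=P^r_hg_n+G^F_rk_n$. Hence, whenever $\sigma\le\sigma'\le\sigma+h\circ\theta_\sigma$,
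$$P^r_\sigma w_n(x)-P^r_{\sigma'}w_n(x)=\mathbb E_x\int_\sigma^{\sigma'}e^{-rt}k_n(X_t)\,dt.\tag{4.3}$$
So $w_n$ satisfies (c), and it satisfies (a) with $g_n$ in place of $g$.

Outside $F$, the function $w_n$ coincides with
$$\tilde w_n:=G_rk_n+P^r_{T_F}(g_n-G_rk_n),$$
which is a difference of bounded $r$-excessive functions. Thus $w_n$ is nearly Borel and right-continuous along paths on $[0,h)$. If $x\notin F$, the zero-one law shows that either $h>0$ a.s. or $h=0$ a.s. In the latter case $\tilde w_n(x)=g_n(x)$, and $w_n(X_t)$ equals $\tilde w_n(X_t)$ or $g_n(X_t)$. Both tend to $w_n(x)$ as $t\downarrow0$. So $w_n$ satisfies (b).

*Step 2: convergence.* Let $\Delta=|\psi_n-\psi_j|+|\phi_n-\phi_j|$ and
$$\sigma=h\wedge h(\{w_n\le\ell_n\})\wedge h(\{w_j\ge m_j\}).$$
Before $\sigma$, we have $k_n(X_t)\le0\le k_j(X_t)$. At $X_\sigma$, Step 1 gives $w_n-w_j\le\Delta+1/n+1/j$. By (4.3),
$$w_n-w_j\le P^r_\sigma\Delta+1/n+1/j.$$
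Exchanging $n$ and $j$ and using the strong Markov property, we get
$$\|w_n-w_j\|_x\le2\|\Delta\|_x+1/n+1/j.$$
By Lemma 4.3, $w_n$ converges pointwise to a function $v$, and $\|w_n-v\|_x\to0$ by Fatou's lemma. The bounds $\ell\le v\le m$ and properties (a) and (c) pass to the limit. So does (b), by (4.2). Since each $w_n$ is bounded, the variables $e^{-r\sigma}v(X_\sigma)$, indexed by all stopping times $\sigma$, are uniformly integrable.

*Step 3: proof of (d).* The two assertions are symmetric, so we prove the first. Let $\sigma\le h\wedge h(\{v=\ell\})$, and put
$$\sigma_i=h\wedge h(\{v\le\ell+1/i\}),\qquad \zeta_i=\sigma\wedge\sigma_i\wedge i,\qquad \rho_n=h(\{w_n\le\ell_n\}).$$
By (4.3), $w_n(x)\le P^r_{\zeta_i\wedge\rho_n}w_n(x)$. By (4.2), $\mathbb P_x(\rho_n<\zeta_i)\to0$ as $n\to\infty$. Therefore $v(x)\le P^r_{\zeta_i}v(x)$. In view of (c), it suffices to show that $\sigma_\infty:=\lim\sigma_i$ is at least $\sigma$.

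This is clear if $\ell=-\infty$. Otherwise let $Y_t=e^{-rt}(v-\psi)(X_t)\ge0$. We have $Y_{\sigma_i}\le1/i$ on $\{\sigma_i<h\}$ by (b), and $Y_{\sigma_i}=Y_{\sigma_\infty}$ elsewhere. Hence
$$\mathbb E_x\big[Y_{\sigma_\infty}\mathbf 1_{\sigma_\infty<h}\big]\le\mathbb E_x[Y_{\sigma_\infty}-Y_{\sigma_i}]+1/i.$$
The right side tends to $0$, by (c), quasi-left-continuity and (1.1). Thus $v=\psi$ at $X_{\sigma_\infty}$ on $\{\sigma_\infty<h\}$, and $\sigma_\infty\ge\sigma$. $\square$

Below, (a)–(d) refer to this proposition. By (b), if $h(\{v=\ell\})$ or $h(\{v=m\})$ is smaller than $h(F)$, then the process belongs to the corresponding set at that time.

### 4.2 First case: $\alpha\ge\beta$

For nearly Borel sets $S$ and $D$, define
$$a^S:=v[\alpha,S;\psi,\phi,\phi],\qquad b^D:=v[\beta,D;\psi,\psi,\phi].$$
Keeping both obstacles makes these functions monotone in the sets. We will then use $\alpha\ge\beta$ to remove the obstacle that does not belong to the responding player.

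*Step 1: the iteration.* Let $S\subset S'$ and $\sigma=h(\{a^S=\psi\})\wedge h(\{a^{S'}=\phi\})$. Then $\sigma\le h(S')\le h(S)$. By (a) and (b), either $a^S=\psi$ or $a^{S'}=\phi$ at $X_\sigma$. So (d) gives
$$a^S\le P^\alpha_\sigma a^S\le P^\alpha_\sigma a^{S'}\le a^{S'}.$$
Symmetrically, $D\subset D'$ implies $b^{D'}\le b^D$.

Set $S_1=E$ and
$$a_k=a^{S_k},\qquad D_k=\{a_k=\psi\},\qquad b_k=b^{D_k},\qquad S_{k+1}=\{b_k=\phi\}.$$
By induction, $S_k$ decreases and $D_k$ increases. Let $D=\bigcup_kD_k$ and $S=\bigcap_kS_k$. Write $\tau_k=h(D_k)$, $\gamma_k=h(S_k)$, $\tau^*=h(D)$ and $\gamma^*=h(S)$. Clearly $\tau_k\downarrow\tau^*$.

*Step 2: $X_{\gamma_{k+1}}\in S_{k+1}$ a.s. on $\{\gamma_{k+1}<\infty\}$.* By (4.1), it suffices to show that $\mathbb P_y(\gamma_{k+1}=0)=1$ implies $y\in S_{k+1}$. If $y\notin D_k$, then $b_k(y)=\phi(y)$ by (b). If $y\in D_k$, then $a_k(y)=\psi(y)$. In this case $a_k(y)=\phi(y)$ as well, by (a) and $\gamma_k\le\gamma_{k+1}$. So $\psi(y)=b_k(y)=\phi(y)$.

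*Step 3: comparison of the two players.* Let $\sigma=\tau_{k+1}\wedge\gamma_{k+1}\le\tau_k$. At $X_\sigma$, either $b_k=\phi$ by Step 2, or $a_{k+1}=\psi$ by (b). In both cases $0\le a_{k+1}\le b_k$ there. Since $\alpha\ge\beta$, (d) yields
$$a_{k+1}\le P^\alpha_\sigma a_{k+1}\le P^\beta_\sigma b_k\le b_k.$$
Consequently $\{a_k=\phi\}=S_k$ and $D_k\subset\{b_k=\psi\}\subset D_{k+1}$. In particular, $\tau_k':=h(\{b_k=\psi\})$ decreases to $\tau^*$. Properties (a), (b) and (d) now give, for all $\tau$ and $\gamma$,
$$R^\alpha_x(\tau,\gamma_k)\le a_k(x)\le\overline R{}^\alpha_x(\tau_k,\gamma_k),\qquad R^\beta_x(\tau_k,\gamma_{k+1})\le b_k(x)\le R^\beta_x(\tau_k',\gamma).\tag{4.4}$$

*Step 4: $\gamma_k\uparrow\gamma^*$, and $X_{\gamma^*}\in S$ a.s. on $\{\gamma^*<\infty\}$.* Let $\gamma_\infty=\lim\gamma_n\le\gamma^*$. Fix $k$ and put
$$Y_t=e^{-\beta t}(\phi-b_k)(X_t)\ge0,\qquad \rho_n=\gamma_\infty\wedge(\gamma_n+\tau_k\circ\theta_{\gamma_n}).$$
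Both $\gamma_n$ and $\rho_n$ increase to $\gamma_\infty$, and $Y_{\gamma_n}=0$ for $n>k$ by Step 2. By (c), quasi-left-continuity and (1.1), $\mathbb E_x[Y_{\rho_n}]\to0$.

If $\rho_n=\gamma_\infty$, then $Y_{\rho_n}=Y_{\gamma_\infty}$. Otherwise (a) gives $Y_{\rho_n}=e^{-\beta\rho_n}(\phi-\psi)(X_{\rho_n})$. The latter expression converges to $e^{-\beta\gamma_\infty}(\phi-\psi)(X_{\gamma_\infty})$, which is at least $Y_{\gamma_\infty}$. So $\liminf_n Y_{\rho_n}\ge Y_{\gamma_\infty}$, and Fatou's lemma gives $Y_{\gamma_\infty}=0$.

This holds for every $k$. Hence $X_{\gamma_\infty}\in S$ whenever $\gamma_\infty<\infty$, and $\gamma_\infty=\gamma^*$.

*Step 5: conclusion.* Let $y\in S$ satisfy $\mathbb P_y(\tau^*=0)=1$. Taking $\gamma=\infty$ in (4.4), we get
$$\phi(y)=b_k(y)\le P^\beta_{\tau_k'}\psi(y)\longrightarrow\psi(y).$$
By (4.1) and Step 4, this applies to $y=X_{\tau^*}$ a.s. on $\{\tau^*=\gamma^*<\infty\}$. So $(\tau^*,\gamma^*)$ has harmless ties. Applying Lemma 4.2 to (4.4), we obtain
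$$\sup_\tau R^\alpha_x(\tau,\gamma^*)\le R^\alpha_x(\tau^*,\gamma^*),\qquad R^\beta_x(\tau^*,\gamma^*)\le\inf_\gamma R^\beta_x(\tau^*,\gamma).$$
This proves Theorem 4.1 when $\alpha\ge\beta$. $\square$

### 4.3 Second case: $\alpha\le\beta$

Here a zero-sum value keeps the two players apart. Let $V:=v[\alpha,\emptyset;\psi,\psi,\phi]$. It is right-continuous along paths, and (d) gives
$$\forall\tau,\gamma,\qquad R^\alpha_x\big(\tau,h(\{V=\phi\})\big)\le V(x)\le R^\alpha_x\big(h(\{V=\psi\}),\gamma\big).\tag{4.5}$$
We consider only nearly Borel sets $D\subset\{V=\psi\}$ and $S\subset\{V=\phi\}$. For such sets, $V=\psi$ at $X_{h(D)}$ and $V=\phi$ at $X_{h(S)}$. Thus $(h(D),h(S))$ always has harmless ties.

Define
$$U^S:=v[\alpha,S;\psi,\phi,+\infty],\qquad W^D:=v[\beta,D;-\infty,\psi,\phi].$$
By (a) and (d),
$$\forall\tau,\gamma,\qquad R^\alpha_x(\tau,h(S))\le U^S(x),\qquad W^D(x)\le R^\beta_x(h(D),\gamma).\tag{4.6}$$
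Together with (4.5) and (1.2), this gives
$$W^D\le V\le U^S.$$
Hence $\{U^S=\psi\}\subset\{V=\psi\}$ and $\{W^D=\phi\}\subset\{V=\phi\}$. Since ties are harmless, (a), (b) and (d) yield
$$U^S=R^\alpha(\{U^S=\psi\},S),\qquad W^D=R^\beta(D,\{W^D=\phi\}).\tag{4.7}$$

Suppose that $S\subset S'\subset\{V=\phi\}$. At $X_{h(S')}$ we have $\phi=V\le U^S$. So, for every $\tau$,
$$R^\alpha_x(\tau,h(S'))\le P^\alpha_{\tau\wedge h(S')}U^S(x)\le U^S(x).$$
By (4.7), $U^{S'}\le U^S$. Symmetrically, $D\subset D'\subset\{V=\psi\}$ implies $W^{D'}\ge W^D$.

Set $D_0=S_0=\emptyset$, $D_{k+1}=\{U^{S_k}=\psi\}$ and $S_{k+1}=\{W^{D_k}=\phi\}$. By induction, both sequences increase. Let $D$ and $S$ be their unions, so that $h(D_k)\downarrow h(D)$ and $h(S_k)\downarrow h(S)$.

By (4.7) and Lemma 4.2(i), $U^{S_k}\to R^\alpha(D,S)$ and $W^{D_k}\to R^\beta(D,S)$. By (4.6) and Lemma 4.2(ii), neither player can improve on these limits. So $(D,S)$ is a Markov equilibrium, and the proof of Theorem 4.1 is complete. $\square$

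## 5 Examples

Functions are written as lists of their values. Each equilibrium below is checked with Lemma 2.2.

### 5.1 Example 1: The players disagree about the equilibrium

Let $E=\{0,1\}$, with $Q(0,1)=1$ and state $1$ absorbing. Take
$$\alpha=3,\qquad\beta=1,\qquad\psi=(6,20),\qquad\phi=(9,20).$$
At state $0$, waiting is worth $5$ to the sup-player and costs the inf-player $10$. Each would rather stop than wait, and each would prefer the other to stop.

Both $(E,\{1\})$ and $(\{1\},E)$ are Markov equilibria, with payments $6$ and $9$ at state $0$. Here $V_0=(10,20)$ and $S_1=E$, and the algorithm returns the second one.

### 5.2 Example 2: The players agree about the equilibrium

Let $X$ be the birth-death process on $\{0,1,2,3\}$ with absorbing endpoints, in which states $1$ and $2$ jump to each neighbour at rate $1$. Take
$$\alpha=1,\qquad\beta=2,\qquad\psi=(0,14,0,120),\qquad\phi=(0,120,33,120).$$
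The algorithm returns $(\{3\},\emptyset)$, with gain $U=(0,15,45,120)$ and cost $W=(0,8,32,120)$.

The pair $(\{1,3\},\{2\})$ is also a Markov equilibrium. It has $U=W=(0,14,33,120)$, with $\mathcal L_\alpha U(1)=-9$ and $\mathcal L_\beta W(2)=2$. At states $1$ and $2$ it is strictly worse for both players.

### 5.3 Example 3: Signed payoffs and no equilibrium

Keep the chain and the rates of Example 2, and take
$$\psi=(120,31,-120,-120),\qquad\phi=(120,120,-23,-120).$$
As in the proof of Theorem 3.6, a Markov equilibrium would have values $120$ and $-120$ at the endpoints, with $1\notin S$ and $2\notin D$. Each of the four remaining possibilities violates Lemma 2.2.

| | $2\notin S$ | $2\in S$ |
|---|---|---|
| $1\notin D$ | $U(1)=30<\psi(1)$ | $\mathcal L_\beta W(2)=-15/4<0$ |
| $1\in D$ | $W(2)=-89/4>\phi(2)$ | $\mathcal L_\alpha U(1)=4>0$ |
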